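# EXACT WARDROP DELAYS AND RELAXATION OSCILLATIONS IN PARALLEL QUEUES UNDER GREEDY ROUTING ON TIME AVERAGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Poisson sources send each packet to the permitted FIFO queue whose current expected delay has the least running time average. The averages are shared and available without lag. They use an explicit gain, which equals one for exponential servers without propagation delay. For all service times of finite variance and all loads strictly within capacity, we prove that the time-averaged delays converge almost surely to *exactly* the Wardrop delays of the static M/G/1 model. No separation of time scales is assumed. For two or more exponential servers open to all sources, without propagation delay, we prove that in heavy traffic the queues nevertheless oscillate, with an amplitude comparable to their mean. For two such servers the oscillation is a triangular wave. If their rates are equal, we find its law in closed form. If their rates differ, we show that the flows near capacity are not the Wardrop flows.

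**Key words** delay based routing; Wardrop equilibria; comparison principle; heavy traffic; stochastic averaging; relaxation oscillations

## 1 Introduction

Borkar and Touati [4] proposed a picture of greedy routing on averaged delays: the average occupancy of the queues approaches a Wardrop profile, while the instantaneous occupancy may oscillate. Their argument assumes that delays are bounded and that the conditional mean delay is a smooth cooperative function of the current estimates. Their account of the oscillations is heuristic. Actual queues present a difficulty that this model leaves out. A greedy rule gives a route all of a source's traffic or none of it. It can overload each route in turn, so there is no evident reason for the stationary delay formulas that define the equilibrium to be relevant.

We prove both parts of the picture for actual queues, with an estimator that averages over time rather than over acknowledged packets. Theorem 1 shows that, with Poisson sources, the Wardrop delays are attained exactly at every load within capacity. The proof compares the routes at the different instants at which their accumulated delays reach a common level. In this variable the system obeys a comparison principle, so the monotonicity postulated in [4] need not be assumed. Theorems 2–4 concern exponential servers shared by all sources, with spare capacity $\varepsilon\downarrow0$. They exhibit oscillations of size $1/\varepsilon$ on the time scale $1/\varepsilon$ and identify the limit process for two identical routes.

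The closest convergence results make the routing change slowly. Borkar and Kumar [3] use two time scales. Ravner and Snitkovsky [15] update a mixed strategy by vanishing steps at regeneration times; they allow renewal arrivals, but their basic assumption is stability under every strategy. Zhang et al. [17] analyze a greedy rule based on current workloads in a fluid limit. Oscillations due to old or averaged information are studied in [1], [11], [13], [14], and routing on cumulative idleness in [2]. We know of no earlier proof that a greedy averaging rule attains the Wardrop delays in the stochastic system itself.

Section 2 specifies the scheme, and Section 3 proves convergence. Section 4 establishes the oscillations, Section 5 treats two routes, and Section 6 gives an example and notes what remains open.

## 2 The adaptation scheme

There are $M$ sources and $N$ routes, initially empty. Source $k$ is Poisson with rate $\lambda_k>0$ and may use a nonempty set $A_k$ of routes. Put $\lambda=\sum_k\lambda_k$. Route $i$ is a single-server FIFO queue followed by a propagation delay $\tau_i\ge0$. Its service times are i.i.d. copies of $S_i>0$, with mean $1/\mu_i$ and finite variance. All these inputs are independent. Set
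$$c_i=\tfrac12\mu_iE[S_i^2],\qquad b_i=\mu_ic_i,\qquad \kappa_i=\tau_i+1/\mu_i-c_i .$$
By the Pollaczek–Khinchine formula, a Poisson flow of rate $f<\mu_i$ has mean delay
$$\ell_i(f)=\kappa_i+\frac{b_i}{\mu_i-f}.$$
A *flow* is an array $f_{ki}\ge0$, vanishing for $i\notin A_k$, with $\sum_if_{ki}=\lambda_k$. Write $f_i=\sum_kf_{ki}$. We assume the capacity condition:

**(A1)** Some flow satisfies $f_i<\mu_i$ for all $i$.

Minimizing $\sum_i\int_0^{f_i}\ell_i$ gives a Wardrop equilibrium $f^*$. The totals $f_i^*<\mu_i$ and the delays $d_i^*=\ell_i(f_i^*)$ are unique, and
$$f^*_{ki}>0\ \Longrightarrow\ d_i^*=\min_{j\in A_k}d_j^*. \tag{1}$$

1. *Delay estimation:* Let $W_i(t)$ be the workload of queue $i$ and $Q_i(t)$ its number of packets. Put $R_i=W_i+c_i$. For an exponential server we may use $R_i=(Q_i+1)/\mu_i$ instead. In both cases $R_i\ge c_i$, and $D_i=\kappa_i+R_i$ is the expected delay of a packet sent now, given the observed quantity. For $t\geq1$ the estimate follows
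$$\dot\gamma_i(t)=\frac{\theta_i(t)}{t}\big(D_i(t)-\gamma_i(t)\big),\qquad \theta_i=\frac{\gamma_i}{\gamma_i-\kappa_i}, \tag{2}$$
from any $\gamma_i(1)\ge\kappa_i+c_i$. This lower bound is positive and is preserved by (2). Hence the gain $\theta_i$ stays between two positive constants.

2. *The routing scheme:* A packet of source $k$ arriving at time $t\ge1$ takes a route in $A_k$ with least $\gamma_i(t)$, ties being broken uniformly. Routing before time 1 is immaterial. Let $p_{ki}(t)$ be the routing probabilities and $a_i(t)=\sum_k\lambda_kp_{ki}(t)$ the arrival intensity at route $i$.

The scheme does not use the arrival rates. By the *exponential case* we mean that all servers are exponential, $\tau_i=0$, $R_i=(Q_i+1)/\mu_i$, and routing is based for all $t>0$ on
$$\gamma_i(t)=\frac1t\int_0^t\frac{Q_i(u)+1}{\mu_i}\,du. \tag{3}$$
This is (2) with $\kappa_i=0$ and $\theta_i=1$. Since $\int_0^tQ_i$ is the total time spent by packets on route $i$, the pooled time stamps and the service rates suffice to compute (3).

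**Remark** The plain average of acknowledged delays would not do. Take two identical exponential routes with $\lambda<\mu_1$, and start both estimates at zero. With positive probability the first two packets travel alone, on routes 1 and 2 respectively, and the second has delay above a large constant $C$. The running average of the delays in a stable M/M/1 queue is a.s. bounded. So with positive probability the estimate of route 1 stays below $C$, and route 2 is never used again. The equilibrium, however, splits the traffic equally.

## 3 Convergence analysis

Let $Z_i(t)=t\gamma_i(t)$. Then (2) becomes
$$\dot Z_i=\theta_iR_i. \tag{4}$$
Let $V_i=\mu_iW_i^2/2$ if route $i$ uses the workload, and $V_i=Q_i(Q_i+1)/(2\mu_i)$ if it uses the queue length.

We use the following form of the strong law ([12], Chapter 2). If $\mathcal M$ is a locally square integrable martingale, then $\mathcal M_t/(1+\langle\mathcal M\rangle_t)^{3/5}$ is a.s. bounded. In this section, constants $C$ may depend on the sample path.

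**Lemma 1** Almost surely,
$$V_i(t)=b_it-\int_1^t(\mu_i-a_i)R_i\,du+o(Z_i(t)). \tag{5}$$

**Proof** We drop the index $i$. In the workload case, $\dot V=-\mu W=b-\mu R$ between arrivals. An arrival with service time $S$ adds $\mu W(t-)S+\mu S^2/2$, whose conditional mean is $R(t-)$. The compensated sum of the terms $\mu S^2/2$ is $o(t)$, by the strong laws for i.i.d. variables and for counting processes of bounded intensity. The compensated sum of the terms $\mu W(t-)S$ is a martingale $\mathcal M$ with $\langle\mathcal M\rangle_t\le C\int_1^tR^2$.

In the queue length case, $V$ jumps up by $R$ at rate $a$ and down by $Q/\mu$ at rate $\mu$. Since $Q=\mu R-1$ and $b=1$, the drift is again $b-(\mu-a)R$. The martingale part $\mathcal M$ obeys the same bound.

Thus (5) holds with error $\mathcal M_t+o(t)$. By (4), both $t$ and $\int_1^tR$ are at most $CZ(t)$. With $\mathcal M_t^*=\sup_{u\le t}|\mathcal M_u|$, it follows that $\sup_{u\le t}V(u)\le C(Z(t)+\mathcal M^*_t)$. Since $R^2\le C(1+V)$,
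$$\langle\mathcal M\rangle_t\le C\sup_{u\le t}R(u)\int_1^tR\le C(Z(t)+\mathcal M_t^*)^{3/2}.$$
The strong law gives $\mathcal M_t^*\le C(Z(t)+\mathcal M_t^*)^{9/10}$. Hence $\mathcal M_t^*=o(Z(t))$. □

By (4), $\dot Z_i$ is bounded away from zero. So $Z_i$ has an increasing Lipschitz inverse $T_i$, defined for $z\ge z_0:=\max_jZ_j(1)$. Put $\alpha_i(z)=a_i(T_i(z))$. At time $T_i(z)$ we have $\gamma_i=z/T_i(z)$. Changing variables in (5) therefore gives
$$b_iT_i(z)-V_i(T_i(z))=\int_{z_0}^z\Big(1-\kappa_i\frac{T_i(y)}y\Big)\big(\mu_i-\alpha_i(y)\big)dy+o(z). \tag{6}$$
The components of $\alpha(z)$ are read at different times. The key observation is that they still come from a flow.

**Lemma 2** For every $k$ and $z\ge z_0$, the vector $(p_{ki}(T_i(z)))_{i\in A_k}$ is a probability vector carried by the maximizers of $T_i(z)$ over $A_k$. In particular, $\sum_i\alpha_i(z)=\lambda$.

**Proof** Let $t=\max_{j\in A_k}T_j(z)$. If $T_i(z)<t$, then at time $T_i(z)$ some $j\in A_k$ has $Z_j<z=Z_i$, so $p_{ki}(T_i(z))=0$. The remaining routes of $A_k$ all reach level $z$ at time $t$. They are exactly the minimizers of $Z_j(t)$ over $A_k$, so their probabilities at that time sum to one. □

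Fix a sample path on which (6) holds, and let $\rho_n\to\infty$. Along a subsequence, $T(\rho_n\cdot)/\rho_n\to\bar T$ locally uniformly on $(0,\infty)$, and $\alpha(\rho_n\cdot)\to\bar\alpha$ weak-\* in $L^\infty_{\rm loc}$. By (6), $V_i(T_i(\rho_n\cdot))/\rho_n$ then converges locally uniformly to a Lipschitz function $\bar V_i\ge0$.

Write $u_i(z)=\bar T_i(z)/z\in[0,1/(\kappa_i+c_i)]$ and $\bar\theta_i=1/(1-\kappa_iu_i)$. The function $\bar V_i/z$ is bounded, and $\bar\theta_i$ lies between positive constants. Almost everywhere,
$$\bar\theta_i\,(b_i\bar T_i'-\bar V_i')=\mu_i-\bar\alpha_i,\qquad \bar V_i\,\bar T_i'=0. \tag{7}$$
The second identity holds because $T_i'=1/(\theta_iR_i)$, and $R_i\to\infty$ locally uniformly where $\bar V_i>0$.

**Lemma 3** For all $i$, $u_i\equiv1/d_i^*$ and $\bar V_i\equiv0$.

**Proof** *Step 1: an upper bound.* Let $d$ be one of the values $d_i^*$. Put
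$$L=\{i:d_i^*\ge d\},\qquad G=\max_{i\in L}\bar T_i,\qquad u=G/z.$$
Consider a point $z$ with $u(z)>1/d$. Discarding a null set, we may assume that $G,\bar T,\bar V$ are differentiable at $z$, that (7) holds there, and that $z$ is a Lebesgue point of $\bar\alpha$. Let $I=\{i\in L:\bar T_i(z)=G(z)\}$.

Suppose $f^*_{ki}>0$ for some $i\in I$. By (1), $A_k\subset L$. Hence, near $z$ and for large $n$, all maximizers of $T_j(\rho_n\cdot)$ over $A_k$ belong to $I$. By Lemma 2, source $k$ contributes its whole rate to $\sum_I\alpha_i(\rho_n\cdot)$ there. Summing over such sources gives $\sum_I\bar\alpha_i(z)\ge\sum_If_i^*$.

For $i\in I$ we have $\bar T_i'(z)=G'(z)$ and $0<1/u-\kappa_i<d-\kappa_i$. If $G'(z)>0$, then $\bar V_i(z)=0$ by (7), and so $\bar V_i'(z)=0$. In that case
$$\frac{G'}u\sum_I\frac{b_i}{1/u-\kappa_i}=\sum_I(\mu_i-\bar\alpha_i)\le\sum_I\frac{b_i}{d_i^*-\kappa_i}\le\sum_I\frac{b_i}{d-\kappa_i}.$$
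With $C_0=d+\max_i|\kappa_i|$, we have
$$\frac{1/u-\kappa_i}{d-\kappa_i}\le1-\frac{d-1/u}{C_0},\qquad i\in I.$$
Therefore $G'\le u-(ud-1)/C_0$. This inequality also holds if $G'=0$. Consequently
$$zu'=G'-u\le-\frac d{C_0}\Big(u-\frac1d\Big)\quad\text{a.e. on }\{u>1/d\}.$$
So $z^{d/C_0}(u-1/d)^+$ is nonincreasing. It tends to zero as $z\downarrow0$, and hence vanishes. Taking $d=d_i^*$ gives $u_i\le1/d_i^*$.

*Step 2: conservation of traffic.* By Step 1, the bounded function
$$\Phi=\sum_i\Big(\int_{u_i}^{1/d_i^*}\frac{b_i\,dy}{1-\kappa_iy}+\frac{\bar\theta_i\bar V_i}z\Big)$$
is a sum of nonnegative terms. Where $\bar V_i>0$ we have $zu_i'=-u_i$, and thus $z\bar\theta_i'=\bar\theta_i-\bar\theta_i^2$. Using (7), we obtain a.e.
$$z\Phi'=-\sum_i\Big(\mu_i-\bar\alpha_i-b_i\bar\theta_iu_i+\frac{\bar\theta_i^2\bar V_i}z\Big).$$
Since $\sum_i\bar\alpha_i=\lambda=\sum_if_i^*$, we may replace $\mu_i-\bar\alpha_i$ in this sum by $b_i/(d_i^*-\kappa_i)$. This gives
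$$z\Phi'=-\sum_i\Big(\int_{u_i}^{1/d_i^*}\frac{b_i\,dy}{(1-\kappa_iy)^2}+\frac{\bar\theta_i^2\bar V_i}z\Big)\le-\delta\Phi$$
for some $\delta>0$. Thus $z^\delta\Phi$ is nonincreasing and tends to zero as $z\downarrow0$. Hence $\Phi\equiv0$. □

**Theorem 1** Under (A1), almost surely, for every route $i$,
$$\gamma_i(t)\to d_i^*\qquad\text{and}\qquad\frac1t\int_0^tD_i(u)\,du\to d_i^*.$$
In the exponential case we also have, almost surely,
$$\frac1t\int_0^tQ_i(u)\,du\to\frac{f_i^*}{\mu_i-f_i^*},$$
and the average of the delays actually incurred by the packets of source $k$ converges to $\min_{i\in A_k}d_i^*$.

**Proof** The sequence $\rho_n$ was arbitrary, so Lemma 3 gives $T_i(z)/z\to1/d_i^*$ and $V_i(T_i(z))=o(z)$. That is, $\gamma_i(t)\to d_i^*$ and $V_i(t)=o(t)$. Then $\theta_i\to d_i^*/(d_i^*-\kappa_i)$, and (4) gives $t^{-1}\int_0^tR_i\to d_i^*-\kappa_i$. The displayed limits follow.

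For the last claim, let $n_k$ be the number of packets of source $k$ in the system. Give a packet in position $j$ of queue $i$ the weight $j/\mu_i$, and let $P_k$ be the total weight of these $n_k$ packets. Then $0\le P_k\le\sum_iV_i=o(t)$. The drift of $P_k$ is $\lambda_k\sum_ip_{ki}D_i-n_k$, and
$$\sum_ip_{ki}D_i=\frac d{dt}\min_{i\in A_k}Z_i\quad\text{a.e.}$$
The martingale part of $P_k$ has bracket at most $C\int_0^t\sum_iD_i^2=O(t^{3/2})$, so it is $o(t)$. Therefore $t^{-1}\int_0^tn_k\to\lambda_k\min_{A_k}d_i^*$.

Fix $\delta>0$. Queue $i$ holds $o(t)$ packets at time $t$, while its Poisson service clock rings $(1+o(1))\mu_i\delta t$ times in $(t,(1+\delta)t]$. So for large $t$, the total delay of the packets sent by source $k$ up to time $t$ lies between $\int_0^tn_k$ and $\int_0^{(1+\delta)t}n_k$. Divide by their number, which is $(1+o(1))\lambda_kt$, and let $\delta\downarrow0$. □

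**Remark** The convergence proof uses the constants $\kappa_i$ only through $\kappa_i+c_i>0$. If they are all equal, we may replace them by zero without changing the equilibrium flows. Thus for identical routes with any service law of finite variance, routing on the plain time average of $D_i$ also gives the Wardrop delays.

## 4 Relaxation oscillations

From now on we assume:

**(A2)** We are in the exponential case, $N\ge2$, and every source may use every route. The rates $\mu_1\ge\dots\ge\mu_N$ are fixed, $\mu=\sum_i\mu_i$, and $\lambda=\mu-\varepsilon$ with $\varepsilon>0$.

Theorem 1 already separates two kinds of behaviour. If $\lambda<\mu_1-\mu_2$, then $d_1^*$ is the unique least delay, and eventually every packet takes route 1. If $\lambda>\mu_1-\mu_2$, at least two routes have positive average occupancy, so the routing switches forever. We now show that this switching produces large oscillations as $\varepsilon\downarrow0$. For small $\varepsilon$,
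$$f_i^*=\mu_i-\varepsilon/N,\qquad d_i^*=N/\varepsilon.$$

Take any horizons $H=H_\varepsilon$ with $\varepsilon^2H\to\infty$. Let $t_\varepsilon$ be uniform on $[0,H]$ and independent of the system. For a process $X$ we now write $\langle X\rangle=E[X(t_\varepsilon)]$. Define
$$x_i=\varepsilon D_i,\qquad y_i=\varepsilon^2\big(Z_i-\min_jZ_j\big),\qquad \iota_i=\frac{\mu_i}\varepsilon1\{Q_i=0\},\qquad\iota=\sum_i\iota_i,$$
$$s=\frac1\mu\sum_i\mu_ix_i,\qquad v_i=x_i-s,\qquad K=\frac12\sum_i\mu_iv_i^2,\qquad h=K+\sum_i\mu_iy_i.$$
Here $s$ is the mean level of the scaled delays, and $h$ is the energy of their oscillation about it. Bounds on $(s,h)$ imply bounds on $(x,y)$. With $v_*=\sum_ia_iv_i/\lambda$, we have $\dot y_i=\varepsilon(v_i-v_*)$ a.e. All expectations over finite horizons below are finite, because the queues are dominated by a Poisson process.

**Lemma 4** For small $\varepsilon$, $\langle\sum_ix_i\rangle\le N^2$. Moreover, $\langle\iota\rangle\to1$.

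**Proof** The process $\sum_iV_i+\sum_if_i^*(Z_i-\min_jZ_j)$ is nonnegative and starts from zero. By the computation in Lemma 1, its drift is $N-\sum_ix_i/N$. This gives the first claim, and also $E\sum_iQ_i(H)=O(\sqrt H)$. The drift of $\sum_iQ_i$ is $\varepsilon(\iota-1)$. Hence $\langle\iota\rangle-1=O(1/(\varepsilon\sqrt H))$. □

**Lemma 5** The processes $\sigma\mapsto(x,y)(t_\varepsilon+\sigma/\varepsilon)$, $\sigma\ge0$, are tight as $\varepsilon\downarrow0$. Every limit point is stationary and has locally Lipschitz paths with $x_i\ge0$ and $\min_iy_i=0$. There are rates $\bar a_i(\sigma)\ge0$ such that, a.e.,
$$x_i'=\bar a_i/\mu_i-1,\qquad y_i'-y_j'=x_i-x_j,\qquad\sum_i\bar a_i=\mu,\qquad\bar a_iy_i=0. \tag{8}$$

**Proof** On the time scale $\sigma$, the increment of $x_i$ is the sum of $\int(a_i/\mu_i-1)$, the term $(\varepsilon/\mu_i)\int\iota_i$, and a martingale with bracket $O(\varepsilon\sigma)$. The last two vanish in probability, uniformly on bounded intervals; for the second term, apply Lemma 4 with horizon $2H$. The initial value of $x$ is tight by Lemma 4. Hence $x$, $\int a_i$ and $y-y(0)$ are tight, with locally Lipschitz limits.

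Take a joint limit with $y(0)\in[0,\infty]^N$. On the event $y_j(0)=\infty$, route $j$ receives no traffic in the limit. Then $x_j'=-1$ forever, which contradicts $x_j\ge0$. So $y(0)$ is tight, and (8) follows by passing to the limit. Finally, a shift of $t_\varepsilon$ by $\sigma/\varepsilon$ changes its law by $o(1)$ in total variation, which gives stationarity. □

The system (8) also has constant solutions, with $h=0$. To exclude them we must account for the noise. Fix a convergent subsequence, and let $\pi$ be the limit law of $(s,h)(t_\varepsilon)$. Passing to a further subsequence, let $\nu_i$ be the vague limit on $[0,\infty)^2$ of the measures $F\mapsto\langle\iota_iF(s,h)\rangle$. Put $\nu=\sum_i\nu_i$; its mass is at most one. Define
$$\mathcal AF=\frac{F_{ss}-F_s}\mu+(N-1)F_h+\frac{2h}3F_{hh},\qquad\mathcal BF=\frac{F_s}\mu-sF_h.$$
Under the generator $\mathcal A$, the variable $3h$ is a squared Bessel process of dimension $3(N-1)$. The next lemma combines stochastic averaging [8] with the method of passing to the limit in the basic adjoint relationship [5].

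**Lemma 6** For every $F\in C_c^\infty([0,\infty)^2)$,
$$\pi(\mathcal AF)+\nu(\mathcal BF)=0. \tag{9}$$
The measure $\nu_i$ is carried by $\{h\ge\beta_is^2\}$, where $\beta_i=\mu\mu_i/(2(\mu-\mu_i))$.

**Proof** Since $\sum_j\mu_jv_j=0$, the Cauchy–Schwarz inequality gives $h\ge K\ge\beta_iv_i^2$. When $\iota_i\ne0$, we have $v_i=-s+\varepsilon/\mu_i$. This proves the second claim.

Arrivals and departures at route $i$ occur at rates $a_i$ and $\mu_i-\varepsilon\iota_i$. They change $s$ by $\pm\varepsilon/\mu$, and they change $h$ by
$$\pm\varepsilon v_i+\tfrac12\varepsilon^2(1/\mu_i-1/\mu).$$
Between jumps, $\dot h=-\varepsilon\mu v_*$. Since $\sum_i(a_i-\mu_i)v_i=\lambda v_*$, the leading terms in the drift of $h$ cancel. By Taylor's formula, $\varepsilon^{-2}$ times the drift of $F(s,h)$ equals
$$\iota\,\mathcal BF-\frac{F_s}\mu-v_*F_h+\sum_i\frac{a_i+\mu_i}2\Big[\Big(\frac1{\mu_i}-\frac1\mu\Big)F_h+\frac{F_{ss}}{\mu^2}+\frac{2v_iF_{sh}}\mu+v_i^2F_{hh}\Big] \tag{10}$$
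up to an error $O(\varepsilon(1+\iota))$. The drift of a bounded process has average $O(1/H)$. So the average of (10) tends to zero.

Now let $G\in C_c^\infty([0,\infty)^2)$, and let $\psi(x,y)$ be a polynomial. By (10), $G(s,h)$ has drift $O(\varepsilon^2(1+\iota))$. All jumps are $O(\varepsilon)$. Hence $\varepsilon^{-1}$ times the drift of the bounded process $G\psi$ is
$$G\sum_i\big[(a_i/\mu_i-1)\psi_{x_i}+(v_i-v_*)\psi_{y_i}\big]+O(\varepsilon(1+\iota)),$$
and its average tends to zero as well. Choose first $\psi=v_i^{n+1}$ with $n=0,1,2$. Then choose $\psi=J:=\sum_i\mu_iy_iv_i$, and use $a_iy_i=0$. These choices give
$$\langle Gv_i^n(a_i-\mu_i)\rangle\to0,\qquad\langle G(3K-h)\rangle\to0.$$
By the first limit, we may replace $a_i$ by $\mu_i$ when averaging (10), including in $v_*$. The terms containing $v_*$ and $F_{sh}$ then vanish. By the second limit, we may replace $\sum_i\mu_iv_i^2$ by $2h/3$. What remains is (9). □

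**Lemma 7** Let $w=h+\mu s^2/2$. Then $\pi(w^{-1/2})<\infty$ and $\pi(h=0)=0$.

**Proof** For a function $\varphi(w)$,
$$\mathcal B\varphi=0,\qquad\mathcal A\varphi=(N-s)\varphi'+(\mu s^2+2h/3)\varphi''. \tag{11}$$
Take $\varphi=\sqrt{w+\delta}$, $0<\delta<1$, multiplied by a fixed smooth cutoff equal to one on $\{w\le\mu/8\}$. On that set $s\le1/2$. Since $\mu s^2+2h/3\le2w$, we have there
$$\mathcal A\varphi\ge\frac{N-1-s}{2\sqrt{w+\delta}}\ge\frac1{4\sqrt{w+\delta}}.$$
Elsewhere $\mathcal A\varphi$ is bounded uniformly in $\delta$. As $\pi(\mathcal A\varphi)=0$, letting $\delta\downarrow0$ proves the first claim. In particular, $\pi$ does not charge the origin.

Next take $F=\chi(s)\,\delta g(h/\delta)$, with $\chi\in C_c^\infty((0,\infty))$, $g\in C_c^\infty([0,\infty))$ and $g'(0)=1$. For small $\delta$, the support of $F$ misses that of $\nu$, so $\pi(\mathcal AF)=0$. As $\delta\downarrow0$, $\mathcal AF$ converges boundedly to $(N-1)\chi(s)1\{h=0\}$. Hence $\pi(h=0,\,s>0)=0$. □

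**Theorem 2** Assume (A2). In every limit point of $(x,y)(t_\varepsilon+\cdot/\varepsilon)$ as $\varepsilon\downarrow0$, almost surely $s$ and $h$ are constant in time, $h>0$, and as $\sigma\to\infty$,
$$\frac1\sigma\int_0^\sigma x_i\to s\quad\text{for all }i,\qquad\frac1\sigma\int_0^\sigma\sum_i\mu_i(x_i-s)^2\to\frac{2h}3.$$
If $N=2$, then $x_1-x_2$ is a triangular wave between $-\Lambda$ and $\Lambda$, where $\Lambda=\sqrt{2\mu h/(\mu_1\mu_2)}$. Its slopes are $\mu/\mu_1$ and $-\mu/\mu_2$, and its period is $2\Lambda$.

**Proof** By (8), $s'=0$. For a.e. $\sigma$, $\bar a_j>0$ implies $y_j=0$ and hence $y_j'=0$. So $y_i'=v_i-\bar v$, where $\bar v=\sum_j\bar a_jv_j/\mu$. It follows that
$$h'=\mu\bar v-\mu\bar v=0,\qquad\Big(y_i-\frac1\mu\sum_j\mu_jy_j\Big)'=v_i,\qquad J'=3K-h.$$
As $h$ is constant, $y$ and $J$ are bounded, which gives both limits. Lemma 7 gives $h>0$.

Let $N=2$. Then $K=\mu_1\mu_2(x_1-x_2)^2/(2\mu)$. At a zero of $y_1-y_2$ we have $K=h$, so the derivative $x_1-x_2$ equals $\pm\Lambda\neq0$. The zeros are thus isolated changes of sign. By (8), $(x_1-x_2)'$ equals $\mu/\mu_1$ while $y_1<y_2$, and $-\mu/\mu_2$ while $y_1>y_2$. The claim follows. □

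Thus the delays swing about a common level without damping. The level and the energy are slow variables, frozen on the time scale of the swings.

## 5 Analysis of two routes

In this section $N=2$.

**Lemma 8** The law $\pi$ is carried by $\{h\le\beta_2s^2\}$. The measure $\nu$ has mass one and is carried by $\{h=\beta_2s^2,\ s>0\}$.

**Proof** At the top of the wave, $x_2=s-\mu_1\Lambda/\mu$. This is nonnegative, which is the first claim.

Let $g$ be smooth, with $g=0$ on $(-\infty,0]$ and $g'>0$ on $(0,\infty)$. For $0\le\varphi\in C_c^\infty((0,\infty))$, the function $F=\varphi(w)\,g(\sqrt h-\sqrt{\beta_2}\,s)$ is smooth, and $\pi(\mathcal AF)=0$. By (11), $\mathcal BF\le0$, with strict inequality where $\varphi(w)>0$ and $h>\beta_2s^2$. So (9) gives $\nu(h>\beta_2s^2)=0$. By Lemma 6 and $\beta_1\ge\beta_2$, the measure $\nu$ is carried by $\{h=\beta_2s^2\}$.

Finally, (9) with $F=s\varphi(w)$ reads
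$$\nu(\varphi)=\pi(\varphi)-\mu\,\pi\big(s[(4-s)\varphi'+(\mu s^2+2h/3)\varphi'']\big).$$
Take $\varphi(w)=\chi(n^{-1}\log w)$, where $\chi\in C_c^\infty(\mathbb R)$ and $\chi(0)=1$. The last integrand is $O((1+w^{-1/2})/n)$. Letting $n\to\infty$ and using Lemma 7, we get $\nu(w>0)=1$. □

**Theorem 3** Assume (A2), $N=2$ and $\mu_1>\mu_2$. As $\varepsilon\downarrow0$, the mean throughputs $\mu_iP(Q_i(t_\varepsilon)>0)$ of routes 1 and 2 are
$$\mu_1-o(\varepsilon)\qquad\text{and}\qquad\mu_2-\varepsilon+o(\varepsilon).$$

**Proof** Since $\beta_1>\beta_2$, Lemmas 6 and 8 give $\nu_1=0$. So $\nu_2$ has mass one for every convergent subsequence. Together with Lemma 4, this gives $\langle\iota_2\rangle\to1$ and $\langle\iota_1\rangle\to0$. The mean throughput of route $i$ is $\mu_i-\varepsilon\langle\iota_i\rangle$. □

The Wardrop flows are $\mu_i-\varepsilon/2$. At its actual flow, the M/M/1 formula would give route 1 a delay of larger order than $1/\varepsilon$, whereas its time-averaged delay is exactly $2/\varepsilon$. So Theorem 1 cannot be explained by queues that equilibrate to their average flows.

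**Theorem 4** Assume (A2), $N=2$ and $\mu_1=\mu_2$. Let $X$ and $Y$ be independent, with densities proportional to $e^{-x}$ and $\sqrt y\,e^{-y}$ on $(0,\infty)$. As $\varepsilon\downarrow0$,
$$\varepsilon(D_1,D_2)(t_\varepsilon+\cdot/\varepsilon)\ \Longrightarrow\ \big(s+\tfrac12\Delta(\cdot),\ s-\tfrac12\Delta(\cdot)\big).$$
Here $\Delta$ is a triangular wave with slopes $\pm2$, peak $\Lambda$ and an independent uniform phase, and
$$s=X+\tfrac23Y,\qquad\Lambda=\tfrac43\sqrt{Y(X+Y)}. \tag{12}$$

**Proof** By Theorem 2 and stationarity, every limit point is such a wave, and its phase is uniform given $(s,h)$. It remains to identify $\pi$.

*Step 1: parabolic coordinates.* Put
$$r=\sqrt{s^2+6h/\mu},\qquad\xi=\frac{r+s}2,\qquad\eta=\frac{r-s}2.$$
Then $s=\xi-\eta$ and $\Lambda^2=16\xi\eta/3$. Since $\beta_2=\mu/2$, Lemma 8 says that $\pi$ is carried by $\{3\eta\le\xi\}$ and $\nu$ by the ray $\{3\eta=\xi>0\}$. On this ray, $\mu\mathcal B=-\partial_\eta$.

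Regard $\sqrt{6h/\mu}$ as the radial coordinate in $\mathbb R^3$. Then $\mu\mathcal A+\partial_s$ is the Laplacian of $\mathbb R\times\mathbb R^3$, and $r$ is the distance to the origin. Both $\xi$ and $\eta$ have Laplacian $3/(2r)$, and
$$|\nabla\xi|^2=\xi_s=\xi/r,\qquad|\nabla\eta|^2=-\eta_s=\eta/r,\qquad\nabla\xi\cdot\nabla\eta=0.$$
Therefore $\mu\mathcal A=r^{-1}\mathcal L$, where
$$\mathcal L=\mathcal L_\xi+\eta\partial_\eta^2+(\tfrac32+\eta)\partial_\eta,\qquad\mathcal L_\xi=\xi\partial_\xi^2+(\tfrac32-\xi)\partial_\xi.$$
The measure $\tilde\pi=r^{-1}\pi$ is finite by Lemma 7. For smooth $F(\xi,\eta)$ that are constant near the origin and vanish for large $\xi$, (9) becomes
$$\tilde\pi(\mathcal LF)=\nu(F_\eta). \tag{13}$$
Take $F=F(\xi)$, with $F'\in C_c^\infty((0,\infty))$ arbitrary. This shows that the $\xi$-marginal $m$ of $\tilde\pi$ solves $(\xi m)'=(\frac32-\xi)m$ as a distribution. Hence it has density $m(\xi)=C\sqrt\xi\,e^{-\xi}$.

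*Step 2: the conditional tail.* As in Siegmund duality [16], let $U(\xi,\eta)$ be the conditional probability under $\tilde\pi$, given $\xi$, that the second coordinate exceeds $\eta$. Then $0\le U\le1$, and $U=0$ for $3\eta>\xi$. For $0\le g\in C_c^\infty((0,\infty)^2)$, put $F=\int_0^\eta g(\xi,\eta')\,d\eta'$ in (13). This gives
$$\iint U\,\big[\mathcal L_\xi g+\partial_\eta\big(\eta g_\eta+(\tfrac32+\eta)g\big)\big]\,m\,d\xi\,d\eta=\nu(g)\ge0.$$
Since $\mathcal L_\xi$ is symmetric with respect to $m$, it follows that $\mathcal L'U\ge0$ as a distribution, where
$$\mathcal L'=\mathcal L_\xi+\eta\partial_\eta^2-(\tfrac12+\eta)\partial_\eta.$$

In the variables $(2\sqrt\xi,2\sqrt\eta)$, the operator $\mathcal L'$ is the Laplacian plus a smooth drift $B\cdot\nabla$. This implies $U\in H^1_{\rm loc}$. Indeed, write $B\cdot\nabla U=\operatorname{div}(BU)-U\operatorname{div}B$, mollify the inequality, and test it against $\chi^2U_\delta$, where $\chi$ is a cutoff and $U_\delta$ the mollification. Since $U$ is bounded, this bounds $\int\chi^2|\nabla U_\delta|^2$ uniformly in $\delta$. We may therefore use the weak maximum principle ([9], Theorem 8.1): on a relatively compact domain, an $H^1$ subsolution of such an operator that is nonpositive on the boundary is nonpositive a.e.

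In the coordinates $r=\xi+\eta$ and $q=\eta/\xi$,
$$\mathcal L'=r\partial_r^2+(1-r)\partial_r+r^{-1}\mathcal T,\qquad\mathcal T=(1+q)\big[q(1+q)\partial_q^2+\tfrac12(q-1)\partial_q\big].$$
The function $\Psi(q)=\int_0^q\sqrt u\,(1+u)^{-1}du$ satisfies $\mathcal T\Psi=0$. Fix $0<q_0<1/3<q_1$, and let $\phi\ge0$ solve $\mathcal T\phi=-1$ on $[q_0,q_1]$. Put $\omega=\phi(q)+r-\log r$. Then $\omega\ge1$ and $\mathcal L'\omega=-(1-r)^2/r\le0$. Also $\omega\to\infty$ as $r\to0$ or $r\to\infty$. For $\delta>0$, the subsolution
$$U-\frac{\Psi(q_1)-\Psi(q)}{\Psi(q_1)-\Psi(q_0)}-\delta\omega$$
is therefore nonpositive near the boundary of $\{q_0<q<q_1,\ 1/n<r<n\}$ for all large $n$, and hence a.e. inside. Let $n\to\infty$, then $\delta\downarrow0$, and then $q_0\downarrow0$ and $q_1\downarrow1/3$. We obtain
$$U\le U^*:=\Big(1-\frac{\Psi(q)}{\Psi(1/3)}\Big)^+\quad\text{a.e.} \tag{14}$$

*Step 3: the Wardrop delay forces equality.* Let $\tilde\pi^*$ have density proportional to $\sqrt\eta\,e^{-\xi}/(\xi+\eta)$ on $\{0<3\eta<\xi\}$, scaled to have $\xi$-marginal $m$. Its conditional tail is $U^*$. Under the probability law proportional to $r\tilde\pi^*$, the variables $X=\xi-3\eta$ and $Y=3\eta$ have the law stated in the theorem. In particular, $s=X+2Y/3$ has mean 2. Since
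$$r(s-2)=(\xi^2-2\xi)-(\eta^2+2\eta),$$
this gives $\tilde\pi^*(\eta^2+2\eta)=\int(\xi^2-2\xi)\,m\,d\xi$.

On the other hand, Lemma 4 and Fatou's lemma give $\pi(s)\le2$. By the same identity, $\tilde\pi(\eta^2+2\eta)\ge\int(\xi^2-2\xi)\,m\,d\xi$. Subtracting,
$$\iint(U-U^*)(2\eta+2)\,m\,d\xi\,d\eta\ge0.$$
With (14), this forces $U=U^*$ a.e. Thus $\pi=r\tilde\pi^*$, which is (12). All limit points coincide, so the whole family converges. □

The form of this density was suggested by Harrison's stationary density for tandem queues in heavy traffic [10].

## 6 Concluding remarks

The example of [4] has two exponential routes of rate 10 and total arrival rate 17. Under (3), the preferred route is always overloaded. By Theorem 1, the packets of every source nevertheless incur a long-run average delay of exactly $2/3$, and each queue holds $17/3$ packets on average. These are the values for an independent equal split of the traffic. As the arrival rate approaches 20, the means remain those of the independent split, while the two queues fill and drain in opposite phase according to (12).

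We have assumed Poisson sources and shared estimates without lag. For $N\ge3$, or for unequal rates, Theorem 2 describes every heavy traffic limit point, but we have not shown that the limit is unique. Equation (9) concerns the long-run law of the slow variables, and we make no claim about the convergence of their paths on the time scale $\varepsilon^{-2}$. Finally, Lemma 2 relies on each route being a single queue, so multi-hop networks need a different argument.
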